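\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\expm}{\exp_{\mathrm m}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\E}{\mathcal E}
\newcommand{\CC}{\mathcal C_{\C}}
\newcommand{\CR}{\mathcal C_{\R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Closed Geodesics and the Length Spectrum of the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
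\maketitle

\begin{abstract}
We determine the lengths of all closed geodesics on the Stiefel manifold $\St(n,p)$, $2\le p\le n-1$, for every member $\beta>0$ of the metric family of H\"uper et al. They are described by integer data subject to linear inequalities of Horn type. For fixed $n$ and $p$, the set of lengths determines $\beta$, except that the canonical and the Euclidean metric have the same set when $p=n-1\ge7$. For every non-canonical metric, the number of distinct lengths up to $T$ is $T^{\min\{2d,e\}+o(1)}$. Here $d\le\infty$ is the degree of $\beta$ over $\Q$, and $e$ is an explicit integer that depends only on $n$ and $p$.
\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, closed geodesics, length spectrum, Horn inequalities.

\noindent\textbf{MSC Classification:} 15A16, 15A42, 15B57, 53C22, 53C30, 11E25.

\section{Introduction}

The orthonormal $p$-frames in $\R^n$ form the Stiefel manifold $\St(n,p)$, on which many algorithms of optimization, interpolation and statistics operate~\cite{EAS,Rentmeesters,ZH}. Its two standard Riemannian metrics, the canonical and the Euclidean one, are the members $\beta=\frac12$ and $\beta=1$ of a family due to H\"uper, Markina and Silva Leite~\cite{HML}. For every $\beta>0$, a geodesic is given by a product of two matrix exponentials.

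This formula does not readily reveal which geodesics return to their starting point. The shortest ones that do have been studied because their length $\ell_\beta$ enters Klingenberg's formula for the injectivity radius. For $2\le p\le n-1$, the value $2\pi$ was found in~\cite{Rentmeesters,AM} for the canonical metric and in~\cite{ZS} for the Euclidean metric. Stoye, Mataigne, Absil and Zimmermann~\cite{SMAZ} then proved that $\ell_\beta=\min\{\sqrt{2\beta},1\}2\pi$ for all $\beta>0$. This minimum is attained by plane rotations. Much of their proof serves to exclude loops of another kind, in which the two exponentials end at mutually inverse nontrivial rotations. Their argument does not need to decide when such loops exist or how long they are.

We ask for \emph{all} geodesic loops and for the set of their lengths, the \emph{length spectrum}. For the canonical metric the answer is elementary, and we include it for completeness. For the other metrics, the closest earlier result that we know concerns $\St(3,2)\cong\mathrm{SO}(3)$. The geodesic flow of the naturally reductive metrics on $\mathrm{SO}(3)$ and on the Berger spheres was analyzed explicitly by Sutton~\cite{Sutton}, and we claim no novelty for these three-dimensional cases.

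\paragraph{Contributions.} Throughout, $2\le p\le n-1$. We show that every geodesic loop is a direct sum of real and complex blocks, and we determine which eigenvalues a block can have. This yields the length spectrum for all $n$, $p$ and $\beta$ (Theorem~\ref{thm:spectrum}). The ideas of isolating one rotation angle and of using interlacing come from~\cite[Section~5]{SMAZ}. We treat each complex block as a Hermitian matrix with signed eigenvalues. Its trace then fixes the angle, outside one resonant case, and its existence becomes an instance of Horn's problem. For general real blocks, we rely on the inequalities of Berenstein and Sjamaar~\cite{BS} without writing them out. None of the following consequences depends on these inequalities.

First, we find the second shortest length for every $\beta$, and all lengths below $2\pi\sqrt3$ for $\beta>\frac12$. This contains the formula for $\ell_\beta$. By~\cite[Corollary~5.9]{SMAZ}, for $\beta>2$, a loop whose velocity has both a vertical and a horizontal component is longer than $2\pi$. We obtain the sharp bound for all $\beta\ge1$. It is $\pi\sqrt{9-1/(2\beta-1)}$ when $p\le n-2$.

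Second, we determine the denominators of the rational numbers $L^2/4\pi^2$, where $L$ runs through the Euclidean length spectrum. These numbers are all integers if and only if $p\le3$ or $p=n-1$. For instance, $\St(6,4)$ has a closed Euclidean geodesic of length $\pi\sqrt{31}$.

Third, the size of the length spectrum depends on the arithmetic nature of $\beta$. For $\beta\ne\frac12$, the number $N(T)$ of distinct lengths up to $T$ satisfies
\[
 \lim_{T\to\infty}\frac{\log N(T)}{\log T}=\min\bigl\{2\,[\Q(\beta):\Q],\ e(n,p)\bigr\},
\]
where $e(n,p)$ is the value of a finite packing problem (Theorem~\ref{thm:growth}). On $\St(9,8)$, for example, the exponent is $2$ for rational $\beta$, $4$ for quadratic irrational $\beta$, and $6$ otherwise. For $n\ge2p$ and $p\to\infty$, we have $e(n,p)\sim\frac32(p/\pi)^{2/3}$.

Finally, we show that two different $\beta$-metrics on the same Stiefel manifold have different length spectra. The only exception is the pair formed by the canonical and the Euclidean metric when $p=n-1\ge7$ (Theorem~\ref{thm:rigidity}).

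\paragraph{Organization of the paper.} Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:cones} collects facts on eigenvalues of block matrices. The loops are classified in Section~\ref{sec:structure}. Sections~\ref{sec:short}, \ref{sec:euclid} and~\ref{sec:growth} treat the short loops, the Euclidean metric and the counting function, respectively. Section~\ref{sec:rigidity} recovers the metric from the lengths. Two auxiliary lemmata are proved in Appendix~\ref{app}.

\section{Preliminaries on the Stiefel manifold}\label{sec:prelim}

\subsection{The Stiefel manifold}

Let $\St(n,p)\coloneqq\{U\in\R^{n\times p}\mid U^\top U=I_p\}$ and $q\coloneqq n-p\ge1$. The tangent vectors at $I_{n\times p}\coloneqq[I_p\ 0]^\top$ are the matrices $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ with $A\in\Skew(p)$ and $B\in\R^{q\times p}$. We call $A$ the vertical and $B$ the horizontal component. The $\beta$-metric is the $\mathrm O(n)$-invariant metric that gives this vector the squared norm $\beta\|A\|_\Fr^2+\|B\|_\Fr^2$. We write $\St_\beta(n,p)$ for the resulting Riemannian manifold and set
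\[
 \alpha\coloneqq2\beta-1,\qquad\text{and, if }\beta\neq\tfrac12,\qquad c\coloneqq\frac{2\beta}{\alpha}=1+\frac1\alpha .
\]
Thus $c<0$ for $\beta<\frac12$ and $c>1$ for $\beta>\frac12$. The Euclidean norm of a vector is denoted by $|\cdot|$.

\subsection{Geodesics and the length spectrum}

By homogeneity, it suffices to consider geodesics that start at $I_{n\times p}$. The one with initial velocity $2\pi\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ is, see~\cite{ZH} or~\cite[(3.11)]{AM},
\begin{equation}\label{eq:geodesic}
 \gamma(t)=\expm(2\pi tX)\,I_{n\times p}\,\expm(-2\pi t\alpha A),\qquad
 X\coloneqq\begin{bmatrix}2\beta A&-B^\top\\B&0\end{bmatrix}.
\end{equation}
Every geodesic loop on $\St_\beta(n,p)$ is a closed geodesic~\cite[Section~3]{SMAZ}.

\begin{definition}
The pair $(A,B)$ is a \emph{loop of size $(p,q)$} if $\gamma(1)=\gamma(0)$. Its \emph{energy} is $E\coloneqq\beta\|A\|_\Fr^2+\|B\|_\Fr^2$, so that its length is $2\pi\sqrt E$. The set of positive energies of loops of size $(p,q)$ is denoted by $\E_\beta(n,p)$. The \emph{length spectrum} is $\{2\pi\sqrt E\mid E\in\E_\beta(n,p)\}$.
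\end{definition}

The length spectrum is a set without multiplicities, and it includes the lengths of geodesics that are traversed several times.

We use the word loop for all sizes $(s,r)$ with $s,r\ge0$. The pairs $(A,B)$ and $(V_1^\top AV_1,V_2^\top BV_1)$, with $V_1,V_2$ orthogonal, are called \emph{equivalent}. Equivalence preserves loops and energies. The direct sum $(A_1\oplus A_2,B_1\oplus B_2)$ of two loops is a loop, and sizes and energies add. In particular, loops can be padded with zeros.

Let $J\coloneqq\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $k\in\Z$. There are two kinds of \emph{elementary} loops:
\begin{equation}\label{eq:elementary}
\begin{aligned}
 &A=0,\ B=[k],&&\text{of size }(1,1)\text{ and energy }k^2,\\
 &A=kJ,&&\text{of size }(2,0)\text{ and energy }2\beta k^2.
\end{aligned}
\end{equation}
A loop with $B=0$ is called \emph{vertical}. It satisfies $\expm(2\pi A)=I$, so it is equivalent to a padded sum of elementary loops of the second kind.

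\section{Eigenvalues of matrices with a zero diagonal block}\label{sec:cones}

The eigenvalues of a real skew-symmetric $m\times m$ matrix are $\pm i\lambda_1,\dots,\pm i\lambda_{\lfloor m/2\rfloor}$ with $\lambda_j\ge0$, together with $0$ if $m$ is odd. We call the $\lambda_j$ its \emph{frequencies}. Define
\begin{align*}
 \CC(s,r)&\coloneqq\Bigl\{(\lambda,\mu)\Bigm|\lambda,\mu\text{ are the eigenvalues of }\left[\begin{smallmatrix}M&B^*\\B&0\end{smallmatrix}\right],M\text{ for some }M=M^*,\ B\in\C^{r\times s}\Bigr\},\\
 \CR(s,r)&\coloneqq\Bigl\{(\lambda,\mu)\Bigm|\lambda,\mu\text{ are the frequencies of }\left[\begin{smallmatrix}M&-B^\top\\B&0\end{smallmatrix}\right],M\text{ for some }M=-M^\top,\ B\in\R^{r\times s}\Bigr\},
\end{align*}
where $M$ is complex in the first line and real in the second. The lists $\lambda$ and $\mu$ may be given in any order. In inequalities, they are taken to be non-increasing. Both sets are closed cones, and they do not depend on $\beta$. On $\CC(s,r)$, the trace gives $\sum\lambda_j=\sum\mu_j$.

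The next two lemmata are classical; see~\cite{LiPoon} for the reduction to Horn's problem.

\begin{lemma}\label{lem:horn}
Let $s,r\ge1$.
\begin{enumerate}
\item[(i)] Let $\tau\ge\max_{i,j}\{|\lambda_i|,|\mu_j|\}$. Then $(\lambda,\mu)\in\CC(s,r)$ if and only if $\lambda+\tau$ is the spectrum of a sum of two Hermitian matrices of order $s+r$ with spectra $(\mu+\tau,0_r)$ and $(\tau,\dots,\tau,0_s)$. This is decided by the trace identity and Horn's inequalities.
\item[(ii)] The ordered pairs in $\CR(s,r)$ are the solutions of a finite system of linear inequalities with integer coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $H=\left[\begin{smallmatrix}M&B^*\\B&0\end{smallmatrix}\right]$, write $H+\tau I=Y^*Y$, where $Y=[Y_1\ Y_2]$ is square and $Y_1$ has $s$ columns. Then $YY^*=Y_1Y_1^*+Y_2Y_2^*$ is a sum of the required kind. Conversely, factor the two summands in this way and put $H=Y^*Y-\tau I$. The last claim is the theorem of Klyachko~\cite{Klyachko} and Knutson and Tao~\cite{KT}.

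(ii) For a compact connected Lie group and a closed connected subgroup, \cite[Theorem~3.1.1]{BS} lists finitely many rational linear inequalities that decide whether a coadjoint orbit of the subgroup lies in the projection of a given coadjoint orbit of the group. Apply this to $\mathrm{SO}(s)\times\mathrm{SO}(r)\subset\mathrm{SO}(s+r)$, with the zero orbit for $\mathrm{SO}(r)$. The signs of the Pfaffians play no role, since they can be changed by reflections in $\R^s$ and $\R^r$.
\end{proof}

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(i)] $(\lambda,\mu)\in\CC(s,1)$ if and only if $\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\mu_s\ge\lambda_{s+1}$ and $\sum\lambda_j=\sum\mu_j$.
\item[(ii)] Nonnegative lists satisfy $(\lambda,\mu)\in\CR(s,1)$ if and only if $\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\cdots$.
\item[(iii)] Nonnegative lists satisfy $(\lambda,\mu)\in\CR(2,2)$ if and only if $\mu_1\le\lambda_1-\lambda_2$.
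\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), necessity is Cauchy's interlacing theorem~\cite[Section~4.3]{HJ}. For sufficiency, we may assume strict interlacing because the cones are closed. In (i), we then have
\[
 \frac{\prod_j(z-\lambda_j)}{\prod_j(z-\mu_j)}=z-\sum_j\frac{g_j}{z-\mu_j}\qquad\text{with }g_j>0,
\]
and $M=\diag(\mu)$, $B=[\sqrt{g_1}\ \cdots\ \sqrt{g_s}]$ is a solution. In (ii), use this expansion for the full symmetric spectra. The function is odd, so the poles $\pm\mu_j$ carry the same weight $g_j$. Take $M$ with frequencies $\mu$. Take a real row $B$ whose component in the $j$-th invariant plane of $M$ has squared norm $2g_j$. If $s$ is odd, let its component in the kernel have the weight of the pole $0$ as squared norm.

In (iii), let $\sigma_1,\sigma_2$ be the singular values of $B$. The Frobenius norm and the determinant give $\lambda_1^2+\lambda_2^2=\mu_1^2+\sigma_1^2+\sigma_2^2$ and $\lambda_1\lambda_2=\sigma_1\sigma_2$. Equivalently, $(\lambda_1\pm\lambda_2)^2=\mu_1^2+(\sigma_1\pm\sigma_2)^2$. These equations can be solved for $\sigma_1\ge\sigma_2\ge0$ exactly when $\mu_1\le\lambda_1-\lambda_2$.
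\end{proof}

\section{The classification of geodesic loops}\label{sec:structure}

\subsection{The structure of geodesic loops}

A \emph{real pair of type $(s,r)$} is an element of $\Skew(s)\times\R^{r\times s}$. A \emph{complex pair of type $(s,r)$} consists of a skew-Hermitian $A\in\C^{s\times s}$ and of $B\in\C^{r\times s}$. Its matrix $X$ is defined as in~\eqref{eq:geodesic}, with $B^*$ in place of $B^\top$. Through $\C\cong\R^2$, we regard it as a real pair of size $(2s,2r)$. This doubles the squared Frobenius norms.

\begin{definition}
A real or complex pair of type $(s,r)$ is a \emph{block with angle $\theta\in\R/\Z$} if
\[
 \expm(2\pi X)=e^{2\pi i\theta}I_{s+r}\qquad\text{and}\qquad\expm(2\pi\alpha A)=e^{2\pi i\theta}I_s .
\]
The \emph{datum} $(\lambda,\nu)$ of a real block consists of the frequencies of $X$ and of $\alpha A$. The datum of a complex block consists of the eigenvalues of $-iX$ and of $-i\alpha A$.
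\end{definition}

Angles are measured in full turns, and a real block has angle $0$ or $\frac12$. By~\eqref{eq:geodesic}, every block is a loop. The following converse is the reduction of~\cite[Lemma~5.3]{SMAZ}, carried out for all angles at once.

\begin{lemma}\label{lem:decomposition}
Let $\beta>0$. Every loop is equivalent to the direct sum of a real block with angle $0$, a real block with angle $\frac12$, and complex blocks with distinct angles in $(0,\frac12)$. Any of these may be absent. A block with nonzero angle satisfies $r\le s$.
\end{lemma}

\begin{proof}
Put $Q=\expm(2\pi X)$ and $R=\expm(2\pi\alpha A)$. The loop condition reads $QI_{n\times p}=I_{n\times p}R$. Since $Q$ is orthogonal, $Q=\diag(R,S)$ for some $S$. Hence $Q$ commutes with $X$ and with $\Pi=\diag(I_p,0)$.

Let $F_\theta\subset\C^n$ be the eigenspace of $Q$ for $e^{2\pi i\theta}$. It is invariant under $X$, $\Pi$ and $\Pi X\Pi=\diag(2\beta A,0)$. In orthonormal bases of $\Pi F_\theta$ and $(I-\Pi)F_\theta$, the restriction of $X$ is therefore the matrix of a complex block with angle $\theta$. For $\theta\in\{0,\frac12\}$, the bases can be chosen real. For $\theta\in(0,\frac12)$, the space $\overline{F_\theta}=F_{-\theta}$ is orthogonal to $F_\theta$. Thus $z\mapsto\sqrt2\,\mathrm{Re}\,z$ is a real-linear isometry from $F_\theta$ onto $\R^n\cap(F_\theta\oplus F_{-\theta})$ that commutes with $X$ and $\Pi$. The real subspaces obtained for $\theta\in[0,\frac12]$ form an orthogonal decomposition of $\R^n$, which proves the first claim.

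In a block with nonzero angle, $X$ is invertible. Its last $r$ columns are then independent, and so $r\le s$.
\end{proof}

\begin{lemma}\label{lem:data}
Let $\beta\ne\frac12$. A pair of lists $(\lambda,\nu)$ is the datum of a block of type $(s,r)$ with angle $\theta$ if and only if all its entries lie in $\theta+\Z$ and
\begin{enumerate}
\item[(a)] in the real case, $\nu\ge0$, $(\lambda,|c|\nu)\in\CR(s,r)$, and either $\theta=0$, or $\theta=\frac12$ and $s,r$ are even;
\item[(b)] in the complex case, $(\lambda,c\nu)\in\CC(s,r)$.
\end{enumerate}
In both cases, the energy of the block is
\begin{equation}\label{eq:energy}
 E=|\lambda|^2-c|\nu|^2 .
\end{equation}
\end{lemma}

\begin{proof}
A normal matrix $Z$ satisfies $\expm(2\pi Z)=e^{2\pi i\theta}I$ if and only if its spectrum lies in $i(\theta+\Z)$. For real skew-symmetric $Z$ and $\theta=\frac12$, this forces an even order. The upper left block of $X$ is $c\cdot\alpha A$, so the first claim follows from the definition of the cones. For the real form of any pair, we have $\frac12\|X\|_\Fr^2-\frac c2\|\alpha A\|_\Fr^2=(2\beta^2-\beta\alpha)\|A\|_\Fr^2+\|B\|_\Fr^2=E$. This is~\eqref{eq:energy}.
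\end{proof}

\subsection{The $\beta$-length of geodesic loops}

The angle of a complex block is a continuous parameter, but the trace eliminates it from the energy. For a vector $k$, let $\bar k$ be the mean of its entries and $v(k)\coloneqq\sum_j(k_j-\bar k)^2$.

\begin{lemma}\label{lem:angle}
Let $\beta\ne\frac12$, $s\ge1$ and $m\coloneqq s+r$. Write the datum of a complex block of type $(s,r)$ as $\lambda=\theta+k$, $\nu=\theta+l$ with $k\in\Z^m$, $l\in\Z^s$. Then
\begin{equation}\label{eq:angle}
 (s-\alpha r)(\theta+\bar k)=2\beta s\,(\bar k-\bar l).
\end{equation}
If $s\ne\alpha r$, this determines $\theta$, and
\begin{equation}\label{eq:complexenergy}
 E=v(k)-c\,v(l)+\frac{2\beta\,ms}{s-\alpha r}\,(\bar k-\bar l)^2 .
\end{equation}
In the \emph{resonant} case $s=\alpha r$, we have $\bar k=\bar l$, and~\eqref{eq:complexenergy} holds without its last term.
\end{lemma}

\begin{proof}
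The trace identity is $m\bar\lambda=cs\bar\nu$. Inserting $\bar\nu=\bar\lambda-(\bar k-\bar l)$ and $cs-m=(s-\alpha r)/\alpha$ turns it into~\eqref{eq:angle}. By~\eqref{eq:energy},
\[
 E=v(k)-c\,v(l)+m\bar\lambda^2-cs\bar\nu^2=v(k)-c\,v(l)+m\bar\lambda(\bar k-\bar l).
\]
Both formulas for $E$ now follow from~\eqref{eq:angle}.
\end{proof}

\begin{theorem}\label{thm:spectrum}
Let $2\le p\le n-1$.
\begin{enumerate}
\item[(i)] For $\beta\ne\frac12$, the geodesic loops of $\St_\beta(n,p)$ are, up to equivalence, exactly the direct sums of blocks of total size $(p,q)$. The set $\E_\beta(n,p)$ consists of the positive finite sums of the following terms, taken with total size at most $(p,q)$ in each coordinate:
\begin{itemize}
\item the numbers~\eqref{eq:energy}, of size $(s,r)$, for integer or half-integer lists as in Lemma~\ref{lem:data}(a);
\item the numbers $E$ of Lemma~\ref{lem:angle}, of size $(2s,2r)$, for $k\in\Z^{s+r}$ and $l\in\Z^s$ such that $(\theta+k,\,c(\theta+l))\in\CC(s,r)$ for a solution $\theta$ of~\eqref{eq:angle}.
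\end{itemize}
In particular, $\E_\beta(n,p)\subset\Q(\beta)$.
\item[(ii)] The set $\E_{1/2}(n,p)$ consists of the positive sums of $\min\{p,\lfloor n/2\rfloor\}$ squares of integers.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Lemmata~\ref{lem:decomposition}, \ref{lem:data} and~\ref{lem:angle} with padding by zeros. For (ii), note that $\alpha=0$. A block with nonzero angle thus has $s=0$, and then $r=0$. Hence $X$ has integer frequencies $\lambda$, and $E=\frac12\|X\|_\Fr^2=|\lambda|^2$. Since $X$ has rank at most $2p$, at most $\min\{p,\lfloor n/2\rfloor\}$ frequencies are nonzero. Conversely, every such sum is realized by $a=\min\{p,q\}$ elementary loops of the first kind and $\lfloor(p-a)/2\rfloor$ of the second kind.
\end{proof}

In the two extreme cases, the description can be written out in full.

\begin{corollary}
Let $\beta\ne\frac12$.
\begin{enumerate}
\item[(i)] For $p=n-1$, the energies are the positive numbers $2\beta|h|^2+|\lambda|^2-c|\nu|^2$. Here $h\in\Z^j$ with $0\le2j\le p$, and $\lambda_1,\nu_1,\lambda_2,\nu_2,\dots$ are $p-2j$ nonnegative integers with $\lambda_1\ge|c|\nu_1\ge\lambda_2\ge|c|\nu_2\ge\cdots$.
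\item[(ii)] For $p=2$ and $n\ge4$, the energies are the positive numbers among
\begin{align*}
 &2\beta k^2,&&k\in\Z,\\
 &\lambda_1^2+\lambda_2^2-c\nu^2,&&\lambda_1,\lambda_2,\nu\ge0\text{ all in }\Z\text{ or all in }\tfrac12+\Z,\quad|c|\nu\le\lambda_1-\lambda_2,\\
 &\frac{a^2}2+\frac{\beta b^2}{2-2\beta},&&a,b\in\Z,\quad a\equiv b\ (\mathrm{mod}\ 2),\quad\beta|b|\le|1-\beta|\,a .
\end{align*}
For $\beta=1$, the last family is omitted.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The blocks with nonzero angle have even sizes, so they are vertical. The block with angle $0$ has type $(p-2j,1)$, and Lemma~\ref{lem:small}(ii) applies.

(ii) Only one block has $s>0$. If it is not vertical, we may take it to be real of type $(2,2)$ or complex of type $(1,1)$, because $B$ has rank at most $2$. The real case is Lemma~\ref{lem:small}(iii). In the complex case, put $a=k_1-k_2$ and $b=k_1+k_2-2l_1$. For $\beta\ne1$, the energy is given by~\eqref{eq:complexenergy}, and~\eqref{eq:angle} reads $\lambda_1+\lambda_2=\beta b/(1-\beta)$. Interlacing amounts to $\lambda_1\ge0\ge\lambda_2$, that is, to $|\lambda_1+\lambda_2|\le a$. For $\beta=1$, resonance gives $b=0$, and $E=a^2/2$ lies in the first family.
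\end{proof}

\section{The $\beta$-length of short geodesic loops}\label{sec:short}

We use twice the following observation. If a complex block has nonzero angle and $r\ge1$, then $-iX$ is an invertible Hermitian matrix with a zero diagonal entry. Hence
\begin{equation}\label{eq:signs}
 \lambda\text{ has a positive and a negative entry.}
\end{equation}

\subsection{Case $\beta\in(0,\frac12)$}

\begin{theorem}\label{thm:small}
Let $\beta<\frac12$. The least energy of a loop with $B\ne0$ is
\[
 E_*=\frac1{2-2\beta}\quad\text{if }q\ge2,\qquad E_*=1\quad\text{if }q=1 .
\]
The smallest element of $\E_\beta(n,p)$ is $2\beta$. The second smallest is $\min\{4\beta,E_*\}$ if $p\ge4$, and $\min\{8\beta,E_*\}$ if $p\le3$.
\end{theorem}

\begin{proof}
Recall that $c<0$. In the decomposition of Lemma~\ref{lem:decomposition}, consider a block with $B\ne0$. If its angle is $0$, then $E\ge|\lambda|^2\ge1$. Otherwise $\theta\in(0,\frac12]$, which requires $q\ge2$. Then $|\nu|^2\ge\theta^2$ and $|\lambda|^2\ge\theta^2+(1-\theta)^2$. The latter follows from~\eqref{eq:signs} in the complex case and from $s\ge r\ge2$ in the real case. Therefore
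\[
 E\ge(2-c)\theta^2-2\theta+1\ge1-\frac1{2-c}=\frac1{2-2\beta}.
\]
Equality holds for $\theta=1/(2-c)$, $\lambda=(\theta,\theta-1)$ and $\nu=\theta$. Since $c\theta=2\theta-1$, this is the datum of a complex block of type $(1,1)$ by Lemma~\ref{lem:small}(i). The remaining claims follow from~\eqref{eq:elementary} and from $2\beta<\frac1{2-2\beta}<1$.
\end{proof}

\subsection{Case $\beta\in(\frac12,\infty)$}

Now $c>1$, and the form~\eqref{eq:energy} is indefinite. The next lemma strengthens~\cite[Lemma~5.7]{SMAZ} by applying interlacing to signed eigenvalues instead of singular values.

\begin{lemma}\label{lem:matching}
Let $\beta>\frac12$ and let $(\lambda,\nu)$ be the datum of a block. The nonzero entries $\nu_j$ can be matched to distinct entries of $\lambda$ with the same sign and with modulus $|\nu_j|+h_j$, where $h_j$ is a positive integer and $|\nu_j|\le\alpha h_j$. Moreover,
\begin{equation}\label{eq:matching}
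 E\ge\sum_{\nu_j\ne0}\bigl(h_j^2+h_j|\nu_j|\bigr)+\sum_{\lambda_i\text{ unmatched}}\lambda_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Cauchy's interlacing theorem for $-iX$ gives $\lambda_j\ge c\nu_j$ and, in the complex case, also $c\nu_j\ge\lambda_{j+r}$. Match $\nu_j>0$ with $\lambda_j$, and $\nu_j<0$ with $\lambda_{j+r}$. The matched numbers have the same sign and are congruent modulo $1$, so $h_j$ is an integer. Furthermore, $h_j\ge(c-1)|\nu_j|=|\nu_j|/\alpha>0$. The pair contributes
\begin{equation}\label{eq:pair}
 (|\nu_j|+h_j)^2-c\nu_j^2=h_j^2+2h_j|\nu_j|-\nu_j^2/\alpha\ge h_j^2+h_j|\nu_j|
\end{equation}
to~\eqref{eq:energy}.
\end{proof}

\begin{theorem}\label{thm:large}
Let $\beta>\frac12$. The elements of $\E_\beta(n,p)$ below $3$ are exactly those of the following numbers that lie below $3$, each under the stated condition:
\begin{gather*}
 1,\qquad2\beta,\qquad2\ \ (q\ge2),\qquad1+2\beta\ \ (p\ge3),\qquad4\beta\ \ (p\ge4),\\
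 3-\frac1\alpha\ \ (\beta\ge1),\qquad\frac94-\frac1{4\alpha}\ \ (\beta\ge1,\ q\ge2).
\end{gather*}
For $\beta\ge1$, the least energy of a loop with $A\ne0$ and $B\ne0$ is $\frac94-\frac1{4\alpha}$ if $q\ge2$, and $3-\frac1\alpha$ if $q=1$.
\end{theorem}

\begin{proof}
We first list the blocks of Lemma~\ref{lem:decomposition} with $B\ne0$ and $E<3$. By~\eqref{eq:matching}, all $h_j$ equal $1$.

\emph{Angle $0$.} If $\nu=0$, then $A=0$ and $E=|\lambda|^2\in\{1,2\}$. The value $2$ requires $B$ to have rank $2$, hence $q\ge2$. If $\nu\ne0$, then~\eqref{eq:matching} leaves only $\nu=(1,0,\dots)$ and $\lambda=(2,0,\dots)$. Thus $\alpha\ge1$ and $E=3-1/\alpha$.

\emph{Angle $\frac12$.} Every $\nu_j$ contributes at least $\frac32$ to~\eqref{eq:matching}, so $s=r=2$. Lemma~\ref{lem:small}(iii) gives $0<\nu_1/\alpha\le1-\lambda_2$, whence $\lambda_2=\frac12$. By~\eqref{eq:pair}, $E\ge\frac54+\frac32\nu_1$, and so $\nu_1=\frac12$. Thus $\alpha\ge1$ and $E=\frac94-\frac1{4\alpha}$.

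\emph{Angle in $(0,\frac12)$.} No $\nu_j$ vanishes, so $s\le2$. Suppose that $s=2$. If $\nu_1$ and $\nu_2$ have opposite signs, then $|\nu_1|+|\nu_2|$ is a positive integer, and $E\ge3$. If they have the same sign, then by~\eqref{eq:signs} there is an unmatched entry $\lambda'$ of the opposite sign. It satisfies $|\nu_j|+|\lambda'|\ge1$, and so
\[
 E\ge2+2(1-|\lambda'|)+\lambda'^2\ge3 .
\]
Hence $s=r=1$. Let $\lambda'$ be the unmatched entry, so that $g=|\nu_1|+|\lambda'|$ is a positive integer. The trace identity gives $|\nu_1|/\alpha=1-|\lambda'|$, and~\eqref{eq:pair} yields $E=1+|\nu_1|+g|\lambda'|\ge1+g$. Thus $g=1$, $\alpha=1$ and $E=2$. This case requires $q\ge2$.

Now take any loop with $0<E<3$, and split its vertical blocks into elementary loops. Every nonzero summand has energy at least $1$. If there is only one, its energy is $2\beta$ or one of the values just found. Otherwise there are exactly two, each of energy $1$ or $2\beta$. Only the block with angle $0$ can have energy $1$. Hence $E=1+2\beta$ with $p\ge3$, or $E=4\beta$ with $p\ge4$.

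Conversely, the first five values are realized by sums of elementary loops. The last two are realized by the real data $\lambda=2$, $\nu=1$ of type $(2,1)$ and $\lambda=(\frac32,\frac12)$, $\nu=\frac12$ of type $(2,2)$. By Lemma~\ref{lem:small}, both exist when $c\le2$, that is, when $\beta\ge1$. The final claim follows from the same list, since $\frac94-\frac1{4\alpha}\le3-\frac1\alpha<3\le1+2\beta$ for $\alpha\ge1$, and $\frac94-\frac1{4\alpha}=2$ for $\alpha=1$.
\end{proof}

\section{The Euclidean length of geodesic loops}\label{sec:euclid}

In this section $\beta=1$, so that $\alpha=1$ and $c=2$. The energies are rational, and we determine their denominators.

\begin{lemma}\label{lem:31}
The manifold $\St_1(6,4)$ has a loop of energy $\frac{31}4$, that is, of length $\pi\sqrt{31}$.
\end{lemma}

\begin{proof}
Let $g_{1,2}=(27\pm3\sqrt{21})/8$, so that $g_1+g_2=\frac{27}4$ and $g_1g_2=\frac{135}{16}>\frac{225}{64}$. Choose real $a,b$ with $g_1a^2=\frac{225}{64}$ and $a^2+b^2=g_2$, and put
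\[
 A=\tfrac12\diag(J,J),\qquad B=\begin{bmatrix}\sqrt{g_1}&0&0&0\\0&a&b&0\end{bmatrix}.
\]
After a permutation, $X$ is tridiagonal with squared off-diagonal entries $g_1,1,a^2,b^2,1$. Its characteristic polynomial is
\[
 z^6+(g_1+g_2+2)z^4+(g_1+1)(g_2+1)z^2+g_1a^2=\bigl(z^2+\tfrac{25}4\bigr)\bigl(z^2+\tfrac94\bigr)\bigl(z^2+\tfrac14\bigr).
\]
Hence $\expm(2\pi X)=-I_6$ and $\expm(2\pi A)=-I_4$. The energy is $1+g_1+g_2=\frac{31}4$.
\end{proof}

\begin{theorem}\label{thm:euclid}
The additive group generated by $\E_1(n,p)$ is $\Z$ if $p\le3$ or $p=n-1$. If $4\le p\le n-2$, it is $\frac1D\Z$, where
\[
 D=\operatorname{lcm}\bigl(\{4\}\cup\{1,2,\dots,\lfloor p/2\rfloor-1\}\bigr).
\]
\end{theorem}

\begin{proof}
Vertical blocks and blocks with angle $0$ have integer energy. A real block with angle $\frac12$ and type $(2s,2r)$ has $E\equiv(r-s)/4\pmod1$ by~\eqref{eq:energy}. For a complex block of type $(s,r)$, put $t=\sum k_j-2\sum l_j\in\Z$. The trace identity reads $t=(s-r)\theta$, and expanding~\eqref{eq:energy} gives
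\begin{equation}\label{eq:mod1}
 E=|k|^2-2|l|^2+\theta t .
\end{equation}
Thus $E\in\Z$ if $s=r$, and $E\equiv t^2/(s-r)\pmod 1$ if $s>r$. A non-vertical block of either kind has $1\le r\le s\le\lfloor p/2\rfloor$ and $2r\le q$. Hence all energies lie in the stated group.

Conversely, $1$ is always an energy. Let $4\le p\le n-2$. Lemma~\ref{lem:31} provides the denominator $4$. For $2\le h\le\lfloor p/2\rfloor-1$, put $s=h+1$, $\theta=1/h$ and $\nu_j=\theta-j$ for $1\le j\le s$. For $2\le j\le s$, choose $\lambda_j\in\theta+\Z$ between $2\nu_j$ and $2\nu_{j-1}$. Choose $\lambda_1\in\theta+\Z$ large, and define $\lambda_{s+1}$ by $\sum\lambda_j=2\sum\nu_j$. Then $\lambda_{s+1}\in s\theta+\Z=\theta+\Z$, and the lists $\lambda$ and $2\nu$ interlace. By Lemma~\ref{lem:small}(i), we obtain a complex block of type $(s,1)$. It has $t=1$, so $E\equiv1/h\pmod1$ by~\eqref{eq:mod1}.
\end{proof}

\section{The growth of the length spectrum}\label{sec:growth}

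Let $\beta\ne\frac12$, and let $d\coloneqq[\Q(\beta):\Q]$, with $d=\infty$ for transcendental $\beta$. Let $N(T)$ be the number of elements of the length spectrum that do not exceed $T$. Constants in this section may depend on $n$, $p$ and $\beta$.

\subsection{Patterns}

A \emph{pattern} is a finite list of block types of total size at most $(p,q)$, each of which is real $(s,r)$ with $s,r\ge1$, complex $(s,r)$ with $s\ge r\ge1$, or complex $(1,0)$. The elementary vertical loops are complex blocks of type $(1,0)$. By Lemma~\ref{lem:decomposition}, every loop is therefore equivalent to a padded sum of blocks that follows one of the finitely many patterns.

To a pattern we attach multiplicities $\kappa_x$, $x\in\Q\cup\{\infty\}$, by adding up the following contributions, where $1/0=\infty$.
\[
\begin{array}{c|ccc}
 \text{type}&\kappa_{-1}&\kappa_0&\kappa_{s/r}\\\hline
 \text{real }(s,r)&\min\{s,\lfloor(s+r)/2\rfloor\}&\lfloor s/2\rfloor&0\\
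 \text{complex }(s,r)&s+r-1&s-1&1
\end{array}
\]
We define
\begin{equation}\label{eq:e}
 e(n,p)\coloneqq\max_{\text{patterns}}\ \sum_x\min\{2,\kappa_x\}.
\end{equation}
The number $\kappa_x$ counts the integer variables that enter the energy with the weight
\[
 w_x\coloneqq\frac{2\beta}{x-\alpha}\quad(x\in\Q,\ x\ne\alpha),\qquad w_\infty\coloneqq2\beta .
\]
Note that $w_{-1}=-1$ and $w_0=-c$. If $\alpha$ is rational, we put $w_\alpha\coloneqq0$.

\begin{lemma}\label{lem:form}
Fix a pattern and let $K=\sum_x\kappa_x$. There are labels $x_1,\dots,x_K$, among which $x$ occurs $\kappa_x$ times, and nonzero rationals $\rho_i$ such that $f(y)\coloneqq\sum_i\rho_iw_{x_i}y_i^2$ has the following properties.
\begin{enumerate}
\item[(i)] The energy $E$ of any loop that follows the pattern equals $f(y)$ for some $y\in\Z^K$ with $|y|=O(\sqrt E)$.
\item[(ii)] Suppose that no complex type of the pattern is resonant, and that each real type is $(2,2)$ or of the form $(s,1)$. Then there are a nonempty open cone $\mathcal O\subset\R^K$ and an integer $m_0\ge1$ such that $f(y)$ is the energy of a loop of size $(p,q)$ for all $y\in\mathcal O\cap m_0\Z^K$.
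\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat a single block. For a real block, $X$ has rank at most $2s$, so only the first $\kappa_{-1}$ entries of $\lambda$ can be nonzero. Let $y$ consist of twice these entries and twice the entries of $\nu$. For a complex block, use the identity
\[
 v(k)=v(\lambda)=\sum_{j=1}^{m-1}\frac{(\lambda_1+\dots+\lambda_j-j\lambda_{j+1})^2}{j(j+1)}.
\]
Let $y$ consist of the $m-1$ linear forms that appear here, the $s-1$ analogous forms in $\nu$, and $ms(\bar\lambda-\bar\nu)$. These forms have integer coefficients and do not change under a common shift of all entries, so $y$ is an integer vector. Formulas~\eqref{eq:energy} and~\eqref{eq:complexenergy} now express $E$ in the required form. Part (i) follows because $|\lambda|+|\nu|=O(\|A\|_\Fr+\|B\|_\Fr)$.

For the real types in (ii), Lemma~\ref{lem:small} shows that $\CR(s,r)$ has interior points, and even vectors $y$ give integer data. For a complex type, the common kernel of the $m+s-1$ forms is spanned by $(1,\dots,1)$. Without resonance, this vector does not lie in the hyperplane $\sum\lambda_j=c\sum\nu_j$. Hence $y$ is a linear coordinate system on this hyperplane. By Lemma~\ref{lem:open}, the condition $(\lambda,c\nu)\in\CC(s,r)$ holds on a nonempty open cone in it; for type $(1,0)$, it holds everywhere. The difference of any two entries of $(\lambda,\nu)$ is a rational linear form in $y$. For suitable $m_0$, all entries are therefore congruent modulo $1$ whenever $y\in m_0\Z^{m+s-1}$. Lemma~\ref{lem:data} concludes the proof.
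\end{proof}

\subsection{The growth exponent}

The lower bound below uses the second-moment count that is standard in additive number theory.

\begin{theorem}\label{thm:growth}
For $2\le p\le n-1$ and $\beta\ne\frac12$,
\[
 \lim_{T\to\infty}\frac{\log N(T)}{\log T}=\min\{2d,\ e(n,p)\}.
\]
More precisely, with $a$ denoting the right-hand side, $N(T)=O(T^a)$, and $N(T)\ge T^{a-\varepsilon}$ for every $\varepsilon>0$ and all sufficiently large $T$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix a pattern. By Lemma~\ref{lem:form}(i), it is enough to count the values of $f(y)$ for integer vectors $y=O(T)$. The terms with label $x$ add up to $w_x$ times a rational number of bounded denominator and of size $O(T^2)$. This partial sum takes $O(T^2)$ values, and only $O(T)$ values if $\kappa_x=1$. Hence $f$ takes $O(T^{e(n,p)})$ values. If $d<\infty$, choose a $\Q$-basis of $\Q(\beta)$ in which all $\rho_iw_{x_i}$ have integer coordinates. The $d$ coordinates of $f(y)$ are integers of size $O(T^2)$, so $f$ takes $O(T^{2d})$ values.

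\emph{Lower bound.} We first choose a pattern that satisfies the hypothesis of Lemma~\ref{lem:form}(ii) and $\sum_x\min\{2,\kappa_x\}\ge a$. If $d=1$, the single real type $(2,1)$ will do. If $d>1$, no type is resonant, and we start from a maximizer in~\eqref{eq:e}. We replace each real type $(s,r)$ with $r\ge2$ by $(2,2)$ if $s=2$, and by $(s,1)$ otherwise. This changes none of the numbers $\min\{2,\kappa_x\}$.

Dilate a small cube contained in $\mathcal O$ by a fixed small multiple of $T$. Its points in $m_0\Z^K$ form a product $P_1\times\dots\times P_K$ of sets of integers of size $O(T)$, each with $\asymp T$ elements. On this product, $f(y)$ is the energy of a loop of length at most $T$.

List $\min\{2,\kappa_x\}$ indices for each label $x$, with equal labels adjacent. Distribute the first $a$ indices of the list alternately into two sets $I_1$ and $I_2$. Each set has at most $\lceil a/2\rceil\le d$ elements, and their labels are distinct. Fix the remaining variables, so that $f=f_1+f_2+\mathrm{const}$, where $f_j$ collects the terms with index in $I_j$.

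Let $R_j(u)$ be the number of pairs $y,y'\in\prod_{i\in I_j}P_i$ with $f_j(y)-f_j(y')=u$. Then $\sum_uR_j(u)^2$ counts the solutions of $f_j(y)+f_j(y')=f_j(y'')+f_j(y''')$. By Lemma~\ref{lem:independent}, this equation splits into
\[
 y_i^2+y_i'^2=y_i''^2+y_i'''^2,\qquad i\in I_j .
\]
A positive integer $h$ has $h^{o(1)}$ representations as a sum of two squares~\cite[Theorem~338]{HW}. Hence $\sum_uR_j(u)^2\le T^{2|I_j|+o(1)}$. By the Cauchy--Schwarz inequality, the number of pairs of points of $\prod_{i\in I_1\cup I_2}P_i$ at which $f$ takes equal values is
\[
 \sum_uR_1(u)R_2(-u)\le T^{|I_1|+|I_2|+o(1)}=T^{a+o(1)}.
\]
There are $\asymp T^a$ points. By the Cauchy--Schwarz inequality again, $f$ takes at least $T^{2a}/T^{a+o(1)}=T^{a-o(1)}$ distinct values.
\end{proof}

It remains to describe the size of $e(n,p)$. The count in part (iii) is the one used by Jarn\'ik~\cite{Jarnik} for lattice points on convex curves.

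\begin{theorem}
\begin{enumerate}
\item[(i)] $e(3,2)=2$, and $e(n,2)=3$ for $n\ge4$.
\item[(ii)] $e(n,p)\le6+\lfloor q/2\rfloor$. Equality holds if $p$ is large enough in terms of $q$. For $q=1$, it holds when $p\ge8$.
\item[(iii)] $e(n,p)\sim\frac32(p/\pi)^{2/3}$ as $p\to\infty$, uniformly in $n\ge2p$.
\end{enumerate}
In particular, for every algebraic $\beta\neq\frac12$, the growth exponent equals $2[\Q(\beta):\Q]$ once $p$ is large enough and $n\ge2p$.
\end{theorem}

\begin{proof}
(i) Inspection of the patterns shows that the real types $(2,1)$ and $(2,2)$ are optimal, respectively.

(ii) The labels $-1,0,\infty$ contribute at most $6$. Every other unit in~\eqref{eq:e} needs its own complex type with $r\ge1$, and there are at most $\lfloor q/2\rfloor$ of these. For equality, take two complex types $(1,0)$. Add the real type $(4,1)$ if $q=1$, and the complex types $(j+2,1)$, $1\le j\le\lfloor q/2\rfloor$, if $q\ge2$.

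(iii) Associate the fraction $r/s\in[0,1]$ with the complex type $(s,r)$. Let $F(p)$ be the greatest length of a list of reduced fractions in $[0,1]$, each occurring at most twice, whose denominators add up to at most $p/2$. Since $q\ge p$, every such list defines a pattern. The labels $-1$ and $0$ contribute at most $4$, so $F(p)\le e(n,p)\le F(p)+4$. An optimal list takes the smallest denominators first. With Euler's function $\phi$, the list of all fractions with denominators up to $S$ has $\sim2\sum_{s\le S}\phi(s)\sim6S^2/\pi^2$ entries~\cite[Theorem~330]{HW}. By partial summation, its denominators add up to $\sim4S^3/\pi^2$. Thus $S\sim(\pi^2p/8)^{1/3}$ and $F(p)\sim\frac32(p/\pi)^{2/3}$.
\end{proof}

\section{Implications for the recovery of the metric}\label{sec:rigidity}

The shortest length equals $2\pi$ for all $\beta\ge\frac12$, so it does not distinguish these metrics. The full length spectrum does, with one exception.

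\begin{theorem}\label{thm:rigidity}
Let $2\le p\le n-1$ and $0<\beta<\beta'$. The manifolds $\St_\beta(n,p)$ and $\St_{\beta'}(n,p)$ have the same length spectrum if and only if $\beta=\frac12$, $\beta'=1$ and $p=n-1\ge7$. In that case, the common length spectrum is $\{2\pi\sqrt h\mid h=1,2,3,\dots\}$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:spectrum}(ii), \ref{thm:small} and~\ref{thm:large}, the set $\E_\beta(n,p)$ contains a non-integer below $3$ if and only if $\beta\notin\{\frac12,1\}$. The least such element is
\[
 2\beta\quad(\beta<1),\qquad2+\frac{\alpha-1}{4\alpha}\quad(\beta>1,\ q\ge2),\qquad2+\frac{\alpha-1}{\alpha}\quad(\beta>1,\ q=1).
\]
For fixed $q$, this is a strictly increasing function of $\beta$. Hence equal spectra force $\beta=\frac12$ and $\beta'=1$.

Suppose that $\E_{1/2}(n,p)=\E_1(n,p)$. The real datum $\lambda=3$, $\nu=1$ of type $(2,1)$ shows that $7\in\E_1(n,p)$. Since $7$ is not a sum of three squares, Theorem~\ref{thm:spectrum}(ii) gives $p\ge4$ and $n\ge8$. Lemma~\ref{lem:31} then excludes $q\ge2$.

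Conversely, let $p=n-1\ge7$. By Theorem~\ref{thm:spectrum}(ii) and Lagrange's four-square theorem, $\E_{1/2}(n,p)$ is the set of all positive integers. By Theorem~\ref{thm:euclid}, $\E_1(n,p)$ consists of integers. One elementary loop of the first kind and three of the second kind have total size $(7,1)$ and Euclidean energy $k_1^2+2k_2^2+2k_3^2+2k_4^2$. This form represents every positive integer~\cite{Ramanujan}.
\end{proof}

\appendix
\section{Auxiliary lemmata for the proof of Theorem~\ref{thm:growth}}\label{app}

\begin{lemma}\label{lem:open}
For $s\ge r\ge1$, the cone $\CC(s,r)$ has nonempty interior in the hyperplane $\sum\lambda_j=\sum\mu_j$.
\end{lemma}

\begin{proof}
Consider the real vector space of Hermitian matrices $H=\left[\begin{smallmatrix}M&B^*\\B&0\end{smallmatrix}\right]$. We require that $M$ has simple spectrum, that $B$ has rank $r$, and that $B^*B$ has no zero entry in an orthonormal eigenbasis of $M$. These conditions define a nonempty open set. The discriminant of $H$ is a nonzero polynomial on the space. To see this, take the direct sum of the matrices $\left[\begin{smallmatrix}0&j\\j&0\end{smallmatrix}\right]$, $1\le j\le r$, and of $\diag(r+1,\dots,s)$. We can therefore choose $H$ in the open set with simple spectrum.

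Near $H$, the ordered eigenvalues $(\lambda,\mu)$ define a smooth map into the hyperplane. Let $u_i$ and $z_j$ be unit eigenvectors of $H$ and $M$, so that $\dot\lambda_i=u_i^*\dot Hu_i$ and $\dot\mu_j=z_j^*\dot Mz_j$. Suppose that $\sum a_i\dot\lambda_i=\sum b_j\dot\mu_j$ for all variations, with real $a_i,b_j$. Put $P=\sum a_iu_iu_i^*$ and $G=\sum b_jz_jz_j^*$. Then $\tr(P\dot H)=\tr(G\dot M)$ for all $\dot M$ and $\dot B$, so $P=\diag(G,G')$ for some $G'$.

Since $P$ commutes with $H$, we have $G'B=BG$ and $GB^*=B^*G'$. Thus $G$ commutes with $B^*B$, which forces $G=bI$ for some $b$. As $B$ is surjective, also $G'=bI$. Hence all $a_i$ and $b_j$ equal $b$. The trace identity is therefore the only linear relation among the differentials, and the map is a submersion into the hyperplane at $H$.
\end{proof}

\begin{lemma}\label{lem:independent}
If $x_1,\dots,x_h\in(\Q\cup\{\infty\})\setminus\{\alpha\}$ are distinct and $h\le d$, then $w_{x_1},\dots,w_{x_h}$ are linearly independent over $\Q$.
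\end{lemma}

\begin{proof}
Put $g_x(z)=1/(x-z)$ and $g_\infty(z)=1$, so that $w_x=2\beta g_x(\alpha)$. Suppose that $g=\sum a_ig_{x_i}$ vanishes at $\alpha$, where $a_i\in\Q$. The product $g(z)\prod_{x_i\ne\infty}(x_i-z)$ is a polynomial with rational coefficients and of degree at most $h-1<d$. It vanishes at $\alpha$, which has degree $d$ over $\Q$, so it is the zero polynomial. By the uniqueness of partial fractions, all $a_i$ vanish.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} P.-A. Absil, S. Mataigne. The ultimate upper bound on the injectivity radius of the Stiefel manifold. \emph{SIAM J. Matrix Anal. Appl.} 46 (2025). arXiv:2403.02079.

\bibitem{BS} A. Berenstein, R. Sjamaar. Coadjoint orbits, moment polytopes, and the Hilbert--Mumford criterion. \emph{J. Amer. Math. Soc.} 13 (2000), 433--466.

\bibitem{EAS} A. Edelman, T. A. Arias, S. T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.} 20 (1998), 303--353.

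\bibitem{HW} G. H. Hardy, E. M. Wright. \emph{An Introduction to the Theory of Numbers}, 6th ed. Oxford University Press, 2008.

\bibitem{HJ} R. A. Horn, C. R. Johnson. \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2012.

\bibitem{HML} K. H\"uper, I. Markina, F. Silva Leite. A Lagrangian approach to extremal curves on Stiefel manifolds. \emph{J. Geom. Mech.} 13 (2021), 55--72.

\bibitem{Jarnik} V. Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.} 24 (1926), 500--518.

\bibitem{Klyachko} A. A. Klyachko. Stable bundles, representation theory and Hermitian operators. \emph{Selecta Math.} 4 (1998), 419--445.

\bibitem{KT} A. Knutson, T. Tao. The honeycomb model of $GL_n(\C)$ tensor products I: Proof of the saturation conjecture. \emph{J. Amer. Math. Soc.} 12 (1999), 1055--1090.

\bibitem{LiPoon} C.-K. Li, Y.-T. Poon. Principal submatrices of a Hermitian matrix. \emph{Linear Multilinear Algebra} 51 (2003), 199--208.

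\bibitem{Ramanujan} S. Ramanujan. On the expression of a number in the form $ax^2+by^2+cz^2+du^2$. \emph{Proc. Cambridge Philos. Soc.} 19 (1917), 11--21.

\bibitem{Rentmeesters} Q. Rentmeesters. \emph{Algorithms for data fitting on some common homogeneous spaces}. PhD thesis, Universit\'e catholique de Louvain, 2013.

\bibitem{SMAZ} J. Stoye, S. Mataigne, P.-A. Absil, R. Zimmermann. Shortest geodesic loops, sectional curvature, and injectivity radius of the Stiefel manifold. arXiv:2511.01563, 2025.

\bibitem{Sutton} C. J. Sutton. On the Poisson relation for compact Lie groups. arXiv:1606.07426, 2016.

\bibitem{ZH} R. Zimmermann, K. H\"uper. Computing the Riemannian logarithm on the Stiefel manifold: metrics, methods, and performance. \emph{SIAM J. Matrix Anal. Appl.} 43 (2022), 953--980.

\bibitem{ZS} R. Zimmermann, J. Stoye. The injectivity radius of the compact Stiefel manifold under the Euclidean metric. \emph{SIAM J. Matrix Anal. Appl.} 46 (2025).

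\end{thebibliography}
\end{document}
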